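# Minimax Regret for Finite-Horizon MDPs with Terminal Costs and Arbitrary Initial States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem to which Cohen, Efroni, Mansour and Rosenberg reduce stochastic shortest path: a time-homogeneous MDP with $S$ states, $A$ actions, horizon $H$, a terminal cost, and an arbitrary initial state in each of $K$ episodes. If $B\ge1$ bounds the optimal cost-to-go, the leading term of their regret bound is $B\sqrt{SAK}\log(KHSA)$. We show that the full factor $\log H$ is necessary. For $SA\le H\le\exp(cS^{1/4})$ and $\mathrm{poly}(H)\le K\le 2^H$, the minimax regret is $\Theta(B\sqrt{SAK}\log H)$. For $H\ge2^S$ and large $K$ it is $BS\sqrt{AK}$, up to a factor $\log(SA\log K)$, so a long horizon costs a whole factor of $\sqrt S$. The lower bounds make the agent search the same state-action pairs again at each of many time scales. The matching upper bound for long horizons rests on a new fact about value iteration: small changes of the optimal value carry little variance, even when the value is not monotone in time.

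## 1 Introduction

We study how regret depends on the horizon when the dynamics do not change with time and the optimal total cost is bounded by $B$.

Cohen et al. [6] obtained minimax regret for stochastic shortest path (SSP) by cutting the interaction into intervals of $H$ steps and handing each to a finite-horizon learner. This learner faces two demands that the usual episodic model does not make. It pays a *terminal cost*, and it must accept an *arbitrary initial state*. Their algorithm ULCVI meets both. With probability $1-\delta$ its regret is [6, Theorem 5.1]
$$O\Big(\sqrt{(B^2+B)SAK}\,\log\tfrac{KHSA}{\delta}+H^4B^{-1}S^2A\log^{3/2}\tfrac{KHSA}{\delta}\Big).\tag{1}$$

Later work suggests that the logarithm of the horizon is an artifact. With no terminal cost, and with initial states drawn from a fixed distribution, $H$ can be removed altogether [10, 14, 15]. The strongest lower bound we found in the literature for bounded total cost exceeds $\sqrt{SAK}$ by only $\sqrt{\log\log\log S}$ [5].

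In this work we show that the logarithm in (1) is real. An optimistic analysis loses $\sqrt{\log H}$ twice: in a union bound over the $H$ value functions, and in a sum of inverse visit counts. We construct MDPs in which both losses are unavoidable and multiply. The second loss needs only a constant number of states per time scale. It can therefore grow to $\sqrt S$, which gives regret $\Omega(BS\sqrt{AK})$. This is the dependence on $S$ that Cohen et al. removed from the SSP bound of Rosenberg et al. [11].

In addition, we give an efficient algorithm that matches the first lower bound up to a constant and the second up to a logarithm.

### 1.1 Additional related work

**Horizon-free learning.** Zhou et al. [15] prove regret $\widetilde O(\sqrt{SAK}+S^8A^3)$ with no dependence on $H$, and they identify the two losses above. They control small value increments by using monotonicity of the optimal value in the remaining time. A terminal cost destroys this monotonicity, and our Lemma 5.1 replaces their bound. Zamir et al. [13] remove logarithms in a different model, with step-dependent transitions and returns of order $H$.

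**Stochastic shortest path.** The additive term of [6] was improved in [3, 12]. Chen et al. [4] show that SSP regret cannot be horizon-free without prior knowledge of the optimal hitting time. In our setting the horizon is known.

**Lower bound techniques.** We take the waiting state and the tree of arms from Domingues et al. [7]. The closest lower bound is that of Chen [5], who stores a context in the remaining time. The $\chi^2$ argument for an arm with many possible payoff patterns appears there, and the same effect underlies the grouped bandits of [2]. Cycles of prime lengths are a classical source of long periods; see [1] for periods in finite-horizon MDPs.

**Upper bound techniques.** Bonuses proportional to the inverse count are due to Lee and Oh [9]. Changing measure through the Hellinger distance follows Foster et al. [8].

## 2 Preliminaries and main results

We use the finite-horizon model of [6]. There are $S$ states and $A$ actions. Playing $a$ in $s$ incurs an i.i.d. cost in $[0,1]$ with mean $c(s,a)$ and leads to a state drawn from $P(\cdot\mid s,a)$. After $H$ steps the agent pays a terminal cost $c_f(s_{H+1})\ge0$.

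We write $J_h^\pi$ for the cost-to-go of $\pi$ from step $h$, and $J_h^\star$ for the optimal one. We assume $J_h^\star(s)\le B$ for all $s$ and all $h\le H+1$. The letters $c$ and $C$, without arguments, denote positive universal constants.

**Learning formulation.** The agent knows $S,A,H,K,B$ and $c_f$. In episode $k$ she sees an arbitrary initial state $s_1^k$ and picks, possibly at random, a deterministic policy $\pi^k$. The policy may depend on the history within the episode. Her regret is
$$R_K=\sum_{k=1}^K\big(J_1^{\pi^k}(s_1^k)-J_1^\star(s_1^k)\big).$$
The *minimax regret* $\mathfrak R$ is the infimum of all $R$ such that some learner has $\mathbb P(R_K\le R)\ge3/4$ for every MDP and every sequence of initial states.

### 2.1 Summary of our results

Sections 3 and 4 prove the lower bounds.

**Theorem 2.1.** *Let $A\ge2$, $B>0$ and $S,H\ge C$. For every learner there are an MDP and a fixed sequence of initial states such that, with probability at least $1/2$:*

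*(a) $R_K\ge cB\sqrt{SAK}\log H$, provided $(\log_2S)^2\le H\le\exp(cS^{1/4})$ and $K\ge HSA$;*

*(b) $R_K\ge cBS\sqrt{AK}$, provided $H\ge2^S$ and $K\ge2^SA$.*

*The MDP has zero running costs and terminal costs in $[0,B]$.*

Since $R_K\ge0$, the same bounds hold in expectation. Section 5 proves the upper bound.

**Theorem 2.2.** *Let $1\le B\le H$, $\delta\le1/4$ and $L=\log(KHSA/\delta)$. If $K\ge(CHSAL)^{30}$, a polynomial-time algorithm ensures, with probability at least $1-\delta$,*
$$R_K\le CB\sqrt{SAK}\,\min\Big\{\log\frac{HSAL}{\delta},\ \sqrt S\,\log\frac{SAL}{\delta}\Big\}.$$

Taking $\delta=1/4$ and combining the theorems gives the following.

**Corollary 2.3.** *Let $A\ge2$, $S\ge C$, $H\ge SA$, $1\le B\le H$ and $K\ge H^{70}$.*

*(a) If $H\le\exp(cS^{1/4})$ and $K\le2^H$, then $\mathfrak R=\Theta(B\sqrt{SAK}\log H)$.*

*(b) If $H\ge2^S$, then $cBS\sqrt{AK}\le\mathfrak R\le CBS\sqrt{AK}\log(SA\log K)$.*

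**Remark 1.** In case (a), with $K$ polynomial in $H$ and constant $\delta$, the bound (1) is $O(B\sqrt{SAK}\log H)$. So ULCVI is optimal there up to a constant factor. For larger $K$, Theorem 2.2 improves its $\log K$ to $\log\log K$.

**Remark 2.** In our hard MDPs every trajectory costs at most $B$. The logarithm is therefore not caused by the weak assumption of [6], which bounds only the optimal expected cost.

**Remark 3.** Our lower bounds concern general terminal costs, as (1) does. They do not bound SSP regret, because the reduction uses one particular terminal cost. Part (b) needs exponentially many episodes, and the exact rate for $S^{1/4}\ll\log H\ll S$ remains open. We have not optimized constants.

## 3 A family of hard finite-horizon MDPs

The construction has $I$ *levels*. It uses distinct odd primes $p_1,\dots,p_m$ with product $Q$, and a bias $\epsilon\le2^{-7I}$. Choose $d$ with $S/4<2^{d+1}\le S/2$, and set
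$$n_0=64^I(Q+d+1),\qquad n_j=64^{4j}n_0,\qquad q_j=64^{1-j}\qquad(j=1,\dots,I).$$
Let $\chi_i:\mathbb Z_{p_i}\to\{-1,0,1\}$ be the Legendre symbol. Besides an absorbing state $\bot$, the MDP has the following parts. Unused states are absorbing and unreachable.

**Entrances.** At $z_j$, for $j\le I$, action 1 stays put. Every other action moves to $u_j$ or to the *gate*, with probability $1/2$ each.

**Timers.** Under every action, $u_j$ moves to $v_j$ with probability $1/n_j$, and $v_j$ moves to $\bot$ with probability $1/n_j$. Otherwise they stay put.

**Hub.** The hub consists of the gate and a complete binary tree with $2^d$ leaves. Every step in the hub leads to $\bot$ with probability $1/n_0$. Otherwise:

- At the gate, action 1 stays put and the other actions move to the root.
- At an internal node, action 1 moves left and the other actions move right.
- At a leaf, the action *pulls an arm*. An arm is a leaf together with an action, so there are $M=2^dA>SA/8$ arms.

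**Rings.** The states $(j,i,x)$ with $x\in\mathbb Z_{p_i}$ form ring $i$ of level $j$. Under every action, $(j,i,x)$ moves to $(j,i,x+1)$, unless the ring *releases* the agent to the gate. A release has probability $1/(256n_j)$ per step if $j<I$, and probability zero if $j=I$.

**Pulls.** A pull first draws a level in $\{1,\dots,I\}$, with $\mathbb P(\text{level}\ge j)=q_j$. It then draws a position $(i,x)$ and moves to that ring state of the drawn level. Each level $j$ has a hidden arm $a_j$ and a hidden shift $\theta_j\in\mathbb Z_Q$. The position has law $\nu_{\theta_j}$ if the level is $j$ and the arm is $a_j$. Otherwise it has law $\nu$. Here
$$\nu(i,x)=\frac1{mp_i},\qquad \nu_\theta(i,x)=\frac{1+\epsilon\chi_i(x+\theta)}{mp_i}.$$

**Costs.** Running costs are zero and $c_f=\frac B2(1-f)$. The *score* $f$ equals $\chi_i(x)$ at $(j,i,x)$, equals $1$ at each $v_j$, and is $0$ elsewhere.

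**Initial states.** Let $K_0=\lfloor K/I\rfloor$. For $j=1,\dots,I$ in this order, *block* $j$ consists of $K_0$ episodes that start at $z_j$. Leftover episodes come last and start anywhere.

The timers make it best, in block $j$, to leave the entrance with about $n_j$ steps to go. At that scale the lower rings release the agent quickly and the higher rings are rarely drawn, so only level $j$ matters. Earlier blocks reveal little about level $j$, because they allow few pulls. Each block is thus a new search over all $M$ arms. Moreover, the full advantage of $a_j$ appears only when the remaining time is $\theta_j$ modulo $Q$, which makes each search slower.

**Theorem 3.1.** *Let $S\ge2^{16}$, $A\ge2$ and $\ell\ge1$. Suppose that*
$$e^{\ell/m}\sum_i\frac1{p_i}\le\frac1{300},\qquad I\sum_ip_i\le\frac S4,\qquad H>2^{30I}(Q+\log_2S),\qquad K\ge2^{16I}\ell SA.$$
*Set $\epsilon=\frac1{16}\sqrt{\ell M/K_0}$. For every learner there are hidden arms and shifts such that $R_K\ge2^{-10}B\sqrt{I\ell SAK}$ with probability at least $1/2$.*

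These conditions make the construction well defined. The hub, the rings and the remaining $3I+1$ states use at most $S/2$, $S/4$ and $S/4$ states. Also $H>n_I$, $M\ge2^{14}$ and $K_0\ge2^{14I}\ell M$, so $\epsilon\le2^{-7I}$.

## 4 Regret analysis

We now prove Theorems 3.1 and 2.1 from three lemmas, whose proofs are in Appendix A. The first says that the entry time selects the level.

**Lemma 4.1.** *Suppose that the agent is at the gate with $n\in[n_j/4,4n_j]$ steps left. For any policy and any position laws:*

*(i) she ends in a ring of a level other than $j$ with probability at most $3/64$;*

*(ii) her expected number of pulls is at most $2/q_j$;*

*(iii) if each of her stays in the hub lasts at most $Q+d+1$ steps, she ends in a ring of level $j$ with probability at least $60/64$.*

Call a policy from $z_j$ *punctual* if the number of steps left just after it leaves $z_j$ lies in $[n_j/4,4n_j]$. Waiting at $z_j$ is deterministic, so punctuality is known when the episode starts. An episode of block $j$ is a *hit* if it ends in a ring of level $j$ and its last pull was of $a_j$. Let $\zeta(\pi)$ be the probability of a hit under $\pi$.

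**Lemma 4.2.** *From $z_j$, the expected score of any policy $\pi$ falls short of the optimum by at least $\epsilon(\frac14-\zeta(\pi))$. If $\pi$ is not punctual, it falls short by at least $1/20$.*

The agent could gather information by entering too early, but she cannot afford to do so often. Call an episode *valid* if at most $3\epsilon IK_0$ episodes, up to and including it, are not punctual.

**Lemma 4.3.** *Draw all hidden arms and shifts independently and uniformly. In each block, the expected number of valid hits is at most $K_0/16$.*

*Proof of Theorem 3.1.* By Lemma 4.3 and Markov's inequality, with probability at least $1/2$ the sum of $\zeta(\pi^k)$ over the valid episodes of the $I$ blocks is at most $IK_0/8$. Fix hidden parameters for which this probability bound holds, and consider this event.

If all $IK_0$ episodes are valid, Lemma 4.2 gives a total shortfall of at least $\epsilon IK_0/8$. Otherwise more than $3\epsilon IK_0$ episodes are not punctual, and the shortfall is at least $3\epsilon IK_0/20$. In both cases
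$$R_K\ge\frac{B\epsilon IK_0}{16}=\frac{BI}{256}\sqrt{\ell MK_0}\ge2^{-10}B\sqrt{I\ell SAK},$$
using $M\ge SA/8$ and $K_0\ge K/(2I)$. ∎

*Proof of Theorem 2.1.* For (a), let $I=\lfloor(\log_2H)/120\rfloor$. Let $m$ be the largest integer with $(2000m^2)^m\le H^{1/4}$, and let $\ell=m\log(3m)$. By Lemma C.4 we can choose $m$ primes in $(1000m^2,2000m^2]$. We have $m\le\ell\le\log H$, and
$$e^{\ell/m}\sum_i\frac1{p_i}\le\frac3{1000},\quad I\sum_ip_i\le2000\log^4H,\quad 2^{30I}(Q+\log_2S)\le2H^{3/4},\quad 2^{16I}\ell\le H.$$
So Theorem 3.1 applies. Maximality of $m$ gives $\frac14\log H<2m\log(8000m^2)\le18\ell$. Hence $I\ell\ge c\log^2H$.

For (b), take $m=\ell=1$, $p_1=821$ and $I=\lfloor S/3284\rfloor$. Then $e/821<1/300$, $821I\le S/4$ and $2^{30I}\le2^{S/100}$. So Theorem 3.1 applies, with $I\ge S/4096$. ∎

## 5 A matching algorithm

The algorithm is optimistic value iteration with an inverse-count bonus. For long horizons it pays the full bonus for a transition only while that transition's count lies in a narrow window around $K$.

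An *outcome* $o$ of $(s,a)$ is a next state or the symbol "cost". Put $p_o=P(o\mid s,a)$ in the first case and $p_o=c(s,a)$ in the second. Before episode $k$, let $N=N_k(s,a)$ be the number of visits to $(s,a)$. Let $N_k(s,a,o)$ be the number of transitions to $o$, or the total cost paid if $o$ is "cost". Let $\hat P,\hat c$ be the empirical model, chosen arbitrarily when $N=0$.

Fix a large universal constant $C_0$ and a power of two $\rho\in[C_0SAL,2C_0SAL)$. Set
$$\Xi=C_0HSAL,\qquad G=K\Xi^{-10},\qquad\Gamma=\sqrt K\,\Xi^{-4},\qquad u_-=K\rho^{-4},\qquad u_+=K\rho^{36}.$$
We assume $K\ge\Xi^{30}$. There are two tunings, one for each term of the minimum in Theorem 2.2.

| Tuning | $\iota$ | $W$ | weight $\omega_k(s,a)$ |
|---|---|---|---|
| I | $\log(\Xi/\delta)$ | $SA$ | $1$ |
| II | $\log(\rho/\delta)$ | $S^2A$ | $\frac{S+1}L+\#\{o: u_-/2\le N_k(s,a,o)\le2u_+\}$ |

**Algorithm 1.** Set $\lambda=(\iota/B)\sqrt{W/K}$. In each episode $k$:

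1. For every pair compute
$$\beta_k(s,a)=\frac{\iota\,\omega_k(s,a)}{\lambda N}\,\mathbb I\{N\ge G\},\qquad b_k(s,a)=\beta_k(s,a)+\frac{2\Gamma}{N+1}.$$
2. By backward induction, find an optimal policy $\pi^k$ for transitions $\hat P$, running costs $\hat c-b_k$ and terminal cost $c_f$.
3. Play $\pi^k$ and update the counts.

A transition seen far more than $K$ times could still matter if it changed the optimal value by a tiny amount a huge number of times. The next lemma rules this out. Write $D_h(s,s')=J^\star_{h+1}(s')-J^\star_h(s)$, and abbreviate $D_h=D_h(s_h,s_{h+1})$ and $J^\pi=J_1^\pi(s_1)$.

**Lemma 5.1.** *For every policy $\pi$, every initial state and every power of two $\rho\ge S\log_2(4H)$,*
$$\mathbb E^\pi\sum_hD_h^2\le4B(B+J^\pi),\qquad \mathbb E^\pi\sum_hD_h^2\,\mathbb I\{|D_h|\le B\rho^{-18}\}\le\frac{1016}{\rho}B(B+J^\pi).$$

The proof follows the values of the current state for all later deadlines at once. This profile can change appreciably only a few times. While it does not change, each return to a state makes it nearly invariant under a shift of the deadline, as in martingale proofs of the Choquet–Deny theorem. The value is then close to an average over deadlines, and such an average has small total variation.

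Lemma 5.1 yields the following bound on the regret of one episode. Both lemmas are proved in Appendix B.

**Lemma 5.2.** *Under either tuning $\beta_k\le1$. With probability at least $1-\delta/2$, the following hold for all $k$.*

*(i) If $N_k(s,a,o)\in[u_-/2,2u_+]$, then $Np_o\in[u_-/4,4u_+]$.*

*(ii) The regret of episode $k$ is at most*
$$C\lambda B^2+C\,\mathbb E^{\pi^k}\sum_h\Big(\beta_k+\frac{\Gamma\Xi^2}{N_k+1}\Big)(s_h,a_h).$$

*Proof of Theorem 2.2.* Sum (ii) over $k$, and apply Lemma C.2 to each of its two sums to replace expectations by realized values.

In the $i$-th episode that visits a pair, that pair contributes at most $H/i$ to $\sum_h1/(N_k+1)$. Hence $\sum_k\mathbb E^{\pi^k}\sum_h1/(N_k+1)\le CHSAL\le\Xi$. Since $\Gamma\Xi^3\le\sqrt K$, with probability at least $1-\delta$,
$$R_K\le C\Big(\lambda B^2K+\sqrt K+\sum_{k,h}\beta_k(s_h^k,a_h^k)\Big).\tag{2}$$

Fix a pair and an interval $[x,y]$ with $x\ge H$. A count of at least $H$ can at most double within an episode. So the sum of $1/N_k$ over the visits with $N_k\in[x,y]$ is at most $2\log(2y/x)$.

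For tuning I, use the interval $[G,KH]$, for which this logarithm is $O(\iota)$. For tuning II, the same interval shows that the term $(S+1)/L$ of the weight contributes $O(S)$ per pair. By (i), each outcome is counted only while $N_k$ lies in a fixed interval of ratio $16\rho^{40}$, so it contributes $O(\iota)$.

In both cases $\sum_{k,h}\beta_k\le C\iota^2W/\lambda$. Then (2) gives $R_K\le CB\iota\sqrt{WK}$, and we run the tuning with the smaller bound. ∎

## A Proofs for Section 4

Define
$$\kappa(y)=\frac1m\sum_i\Big(\mathbb I\{p_i\mid y\}-\frac1{p_i}\Big).$$
Then $-\frac13\le\kappa\le1$ and $\kappa(0)\ge\frac23$. By Lemma C.4, each $\nu_\theta$ is a probability law, and
$$\sum_{i,x}\nu_\theta(i,x)\chi_i(x+n)=\epsilon\kappa(n-\theta),\qquad\sum_{i,x}\frac{\nu_\theta(i,x)\nu_{\theta'}(i,x)}{\nu(i,x)}=1+\epsilon^2\kappa(\theta-\theta').\tag{3}$$

### A.1 Proof of Lemma 4.1

Continue the process past the deadline, keeping the bound on hub stays in case (iii). Let $T$ be the first time the agent is at $\bot$ or in a ring of level at least $j$.

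She spends at most $n_0$ steps in the hub in expectation. Each stay in the hub ends at time $T$ with probability at least $q_j$, so the expected number of stays up to $T$ is at most $1/q_j$. She therefore enters level $j'<j$ at most $q_{j'}/q_j$ times in expectation, for $256n_{j'}$ expected steps each time. Thus
$$\mathbb ET\le n_0+256\sum_{j'<j}64^{j-j'}n_{j'}\le n_j\Big(64^{-4}+256\sum_{r\ge1}64^{-3r}\Big)\le\frac{n_j}{1000}.$$

Each of the following events has probability at most $1/64$:

- $T>n_j/4$;
- the state at time $T$ has level above $j$;
- the ring entered at time $T$ releases her within $4n_j$ steps.

Outside these events she ends at $\bot$ or in level $j$. This proves (i).

In case (iii), the state at time $T$ is $\bot$ with probability at most $(Q+d+1)/(q_jn_0)\le1/64$, which proves (iii).

Finally, each pull is the last one of the episode with conditional probability at least $\frac{63}{64}q_j$. This proves (ii). ∎

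### A.2 Proof of Lemma 4.2

With $n$ steps left at $u_j$, the expected score is
$$g(n)=\frac n{n_j}\Big(1-\frac1{n_j}\Big)^{n-1}.$$
This function is nondecreasing up to $n_j$ and decreasing afterwards. We have $g(n_j)\ge1/e$. Also $g(n)\le1/4$ outside $[n_j/4,4n_j]$, since $g(n)\le n/n_j$ and $g(4n_j)\le4e^{-3}$.

An episode ends in a ring exactly when some pull is followed by no release. Given the past, the arm and the level of a pull, its position is independent of that event. So by (3), such a final pull of level $j'$, landing with $n'$ steps left, has mean score $\epsilon\kappa(n'-\theta_{j'})$ if its arm is $a_{j'}$, and $0$ otherwise.

Consider the policy that enters with $n_j$ steps left and always pulls $a_j$. Before each pull it waits at the gate so that $n'\equiv\theta_j\pmod Q$. Each stay in the hub lasts at most $(Q-1)+(d+2)$ steps. By Lemma 4.1(iii), its expected score is at least
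$$\frac{g(n_j)}2+\frac\epsilon2\Big(\frac23\cdot\frac{60}{64}-\frac13\cdot\frac4{64}\Big)\ge\frac{g(n_j)}2+0.3\epsilon.$$

By Lemma 4.1(i), a punctual policy $\pi$ scores at most $g(n_j)/2+\epsilon(\zeta(\pi)+3/128)$. Its shortfall is therefore at least $\epsilon(\frac14-\zeta(\pi))$.

Any other policy scores at most $1/8+\epsilon/2$. Its shortfall is at least $\frac1{2e}-\frac18-\frac1{256}>\frac1{20}$, which also exceeds $\epsilon/4$. ∎

### A.3 Proof of Lemma 4.3

Let $n=\lceil192K_0/M\rceil\le193K_0/M$. Then $n\le K_0/64$ and $n\epsilon^2\le\ell$.

**The first $n$ positions do not expose the hidden arm.** Let $\bar\nu=\mathbb E_\theta\,\nu_\theta^{\otimes n}$. For independent uniform $\theta,\theta'$, the events $p_i\mid\theta-\theta'$ are independent by the Chinese remainder theorem. By (3),
$$1+\chi^2(\bar\nu\,\|\,\nu^{\otimes n})=\mathbb E\big(1+\epsilon^2\kappa(\theta-\theta')\big)^n\le\mathbb E\exp\Big(\frac\ell m\sum_i\mathbb I\{p_i\mid\theta-\theta'\}\Big)\le\prod_i\Big(1+\frac{e^{\ell/m}}{p_i}\Big)\le e^{1/300}.$$
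Hence $\mathrm{TV}(\bar\nu,\nu^{\otimes n})\le\frac12\sqrt{e^{1/300}-1}\le1/32$.

**Few positions of level $j$ are seen.** Fix $j$ and the hidden parameters of all other levels. Let $X_a$ count the pulls of arm $a$ that draw level $j$ during the valid episodes of blocks $1,\dots,j$. Let $\mathbb P_0$ refer to the MDP in which every arm has position law $\nu$ at level $j$.

A punctual episode of block $j'$ reaches the gate with probability $1/2$. By Lemma 4.1(ii), it draws level $j$ at most $q_j/q_{j'}$ times in expectation. Any episode has at most $1/q_I$ pulls in expectation, because level $I$ never releases. Therefore
$$\mathbb E_0\sum_aX_a\le K_0\sum_{j'\le j}\frac{q_j}{q_{j'}}+\frac{3\epsilon IK_0}{q_I}\le3K_0,$$
where we used $\epsilon\le2^{-7I}$.

**Change of measure.** Draw the level-$j$ positions of arm $a$ in advance. The episodes counted by $X_a$ form an initial segment, and the level of a pull is drawn before its position. So the event $X_a>n$ is determined by the first $n$ of these positions and by randomness independent of them. It follows that
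$$\mathbb P(X_{a_j}>n)\le\frac1M\sum_a\mathbb P_0(X_a>n)+\frac1{32}\le\frac{3K_0}{Mn}+\frac1{32}\le\frac3{64}.$$
Block $j$ has at most $\min\{X_{a_j},K_0\}$ valid hits. The expectation of this minimum is at most $n+3K_0/64\le K_0/16$. ∎

## B Proofs for Section 5

### B.1 Proof of Lemma 5.1

Let $V_0=c_f$ and $V_{n+1}(s)=\min_a\{c(s,a)+P(\cdot\mid s,a)\cdot V_n\}$. For $n\le H$ we have $V_n=J^\star_{H+1-n}\le B$. Since $V_H\le V_0+B$, monotonicity of the recursion gives $V_{H+n}\le V_n+B\le2B$ for $n\le H$.

In this proof we index the trajectory by $t=0,\dots,H$, and write $\Delta Z_t=Z_{t+1}-Z_t$. Put $\Theta=1+J^\pi/B$. Define the *profile* and its norm by
$$\phi_t(x)=\frac{V_{H-t+x}(s_t)}{2B}\in[0,1]\quad(0\le x\le H),\qquad\|\phi\|^2=\sum_{x=0}^H\frac{\phi(x)^2}{x+1}.$$
The weights in the norm sum to at most $\rho/S$. By definition,
$$s_t=s_{t+\tau}\quad\Longrightarrow\quad\phi_{t+\tau}(x+\tau)=\phi_t(x)\quad\text{whenever }x+\tau\le H.\tag{4}$$

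**Step 1: two budgets.** Let $Z_t$ be a fixed convex combination of the coordinates of $\phi_t$, and let $\mu_t=\mathbb E_t\Delta Z_t$ be its drift. The Bellman inequality gives $\mu_t\ge-c(s_t,a_t)/(2B)$. Hence $|\mu_t|\le\mu_t+c(s_t,a_t)/B$, and
$$\mathbb E\sum_t|\mu_t|\le\Theta.\tag{5}$$
For stopping times $0=t_0\le t_1\le\cdots$ that end at $H$, we also have
$$\mathbb E\sum_i(Z_{t_{i+1}}-Z_{t_i})^2=\mathbb E[Z_H^2-Z_0^2]-2\,\mathbb E\sum_iZ_{t_i}\sum_{t_i\le t<t_{i+1}}\mu_t\le\Theta.\tag{6}$$
Taking $Z_t=\phi_t(0)$ and $t_i=i$ proves the first claim of the lemma.

**Step 2: a profile that stays put is close to an average.** A *window* is a pair $(q,w)$ in which $1\le q\le S$ is an integer, $w$ is a power of two, and $qw\le H$. There are at most $\rho$ windows. Put
$$a_{q,w}(\phi)=\frac1w\sum_{i=0}^{w-1}\phi(iq).$$
By Cauchy–Schwarz, $|a_{q,w}(\psi)|\le\sqrt q\,\|\psi\|$ for every $\psi$.

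*Claim. Suppose that $\|\phi_t-\phi\|\le\rho^{-7}$ for all $t\in[t',t'+n]$, where $\phi=\phi_{t'}$ and $n\ge S$. Then there is $q\le S$ such that $|a_{q,w}(\phi)-\phi(0)|\le4\rho^{-2}$ for every power of two $w$ with $qw\le n$.*

Two of the first $S+1$ states coincide. Let $q\le S$ be their distance in time.

First let $w\le\rho^3$. By (4), $|\phi((i+1)q)-\phi(iq)|\le2\rho^{-7}\sqrt{qw}$ for $i<w-1$. Hence
$$|a_{q,w}(\phi)-\phi(0)|\le2\rho^{-7}w\sqrt{qw}\le2\rho^{-2}.$$

Now let $w\ge\rho^3$ with $2qw\le n$. We compare $w$ with $2w$. For $0\le y\le w$ put $\alpha(y)=\frac1w\sum_{i=y}^{y+w-1}\phi(iq)$. Among the times $t'+iqw/\rho^3$ with $0\le i\le S$, two have the same state. Their distance is $rq$ for an integer $r\in[w/\rho^3,Sw/\rho^3]$. By (4) and Cauchy–Schwarz,
$$|\alpha(y+r)-\alpha(y)|\le2\sqrt{2q}\,\rho^{-7}\qquad\text{whenever }y+r\le w.$$
We can go from $0$ to $w$ in at most $\rho^3$ such moves and one shorter move. The shorter move changes $\alpha$ by at most $r/w\le S\rho^{-3}$. Therefore
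$$|a_{q,2w}(\phi)-a_{q,w}(\phi)|=\tfrac12|\alpha(w)-\alpha(0)|\le2S\rho^{-3}.$$
There are at most $\log_2H\le\rho/S$ doublings, which proves the claim.

**Step 3: cutting the episode.** Let $t_0=0$. Let $t_{i+1}$ be the first $t>t_i$ with $\|\phi_t-\phi_{t_i}\|>\rho^{-7}$, or $H$ if there is none. Call each nonempty interval $[t_i,t_{i+1})$ a *stretch*. Applying (6) to every coordinate shows that the expected number of stretches is at most
$$1+\rho^{14}\cdot\frac\rho S\,\Theta\le\frac{2\rho^{15}\Theta}S.$$

At time $t_i$, choose a window with the largest $w$ among those satisfying $|a_{q,w}(\phi_{t_i})-\phi_{t_i}(0)|\le4\rho^{-2}$. The window $(1,1)$ always qualifies. We have $t_{i+1}-t_i\le2Sw$. Otherwise the claim, with $n=2Sw$, would supply a qualifying window of width $2w$.

Using the window of the current stretch, write
$$Z_t=a_{q,w}(\phi_t),\qquad Y_t=\phi_t(0)-Z_t.$$
The increments at time $t$ use this same window at both ends. Throughout the stretch,
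$$|Y_t|\le4\rho^{-2}+(\sqrt S+1)\rho^{-7}\le\gamma:=5\rho^{-2}.$$

**Step 4: the average has small total variation.** Condition on the history at the start of a stretch. Divide its times into at most $S^2$ classes according to $(s_t,\,t\bmod q)$. If $t<t''$ are in one class, then $Z_t$ and $Z_{t''}$ average $w$ consecutive terms of one $[0,1]$-valued sequence, offset by $(t''-t)/q$. So $|Z_t-Z_{t''}|\le(t''-t)/(qw)$.

Let $\sigma$ be a visit to a class. Let $\sigma'$ be the next visit, or $t_{i+1}$ if there is none. Optional stopping gives
$$\Delta Z_\sigma=\mathbb E_{\sigma+1}\Big[Z_{\sigma'}-Z_\sigma-\sum_{\sigma<t<\sigma'}\mu_t\Big].$$
Over the visits to one class, the terms $|Z_{\sigma'}-Z_\sigma|$ sum to at most $2S+1$, because the stretch has length at most $2Sw$. Take absolute values and sum over visits, classes and stretches. Bounding the drifts by (5), once for each window, we get
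$$\mathbb E\sum_t|\Delta Z_t|\le S^2\Big((2S+1)\frac{2\rho^{15}\Theta}S+\rho\Theta\Big)\le7\rho^{17}\Theta.\tag{7}$$

**Step 5: the remainder has small variance.** Fix one window for the whole episode, and let $\tilde Y_t=\phi_t(0)-a_{q,w}(\phi_t)\in[-1,1]$. By (5), its expected total absolute drift is at most $2\Theta$.

Let $\psi(y)=y^2$ on $[-2\gamma,2\gamma]$, continued linearly with slopes $\pm4\gamma$. The quantity
$$\psi(\tilde Y_{t+1})-\psi(\tilde Y_t)-\psi'(\tilde Y_t)\Delta\tilde Y_t$$
is nonnegative by convexity. It equals $(\Delta\tilde Y_t)^2$ when $|\tilde Y_t|\le\gamma$ and $|\Delta\tilde Y_t|\le\gamma$. Its expected sum is at most $4\gamma+8\gamma\Theta\le12\gamma\Theta$. Summing over windows gives
$$\mathbb E\sum_t(\Delta Y_t)^2\,\mathbb I\{|\Delta Y_t|\le\gamma\}\le\frac{60\Theta}\rho.\tag{8}$$

**Step 6: conclusion.** Let $X_t=\phi_{t+1}(0)-\phi_t(0)=\Delta Z_t+\Delta Y_t$, and suppose $|X_t|\le\rho^{-18}$.

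- If $|\Delta Z_t|\ge|X_t|/2$, then $X_t^2\le2\rho^{-18}|\Delta Z_t|$.
- Otherwise $|X_t|/2\le|\Delta Y_t|\le\frac32|X_t|\le\gamma$, and so $X_t^2\le4(\Delta Y_t)^2$.

By (7) and (8), $\mathbb E\sum_tX_t^2\,\mathbb I\{|X_t|\le\rho^{-18}\}\le254\Theta/\rho$. Since $D_{t+1}=2BX_t$, multiplying by $4B^2$ finishes the proof. ∎

### B.2 Proof of Lemma 5.2

The constants $C,C',C_1$ below do not depend on $C_0$, which is chosen last. Let $\iota_1=\log(\Xi/\delta)$.

**The good event.** Apply Lemma C.1 to the successive samples of each pair. With probability at least $1-\delta/2$, whenever $N\ge1$, for all outcomes $o$ and steps $h$,
$$|\hat p_o-p_o|\le C\sqrt{\frac{p_o\iota}N}+\frac{C\iota}N,\qquad|(\hat P-P)\cdot J^\star_{h+1}|\le C\sqrt{\frac{\mathrm{Var}_P(J^\star_{h+1})\,\iota_1}N}+\frac{CB\iota_1}N.\tag{9}$$
We work on this event. The first bound gives $|N_k(s,a,o)-Np_o|\le Np_o/4+C\iota$. Since $u_-\ge\Xi^{20}$, this proves (i). It also shows that every outcome with $Np_o\in[u_-,u_+]$ is counted in the weight of tuning II.

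**One-step errors.** Define
$$\xi_h(s,a)=(\hat c-c)(s,a)+(\hat P-P)(\cdot\mid s,a)\cdot J^\star_{h+1},$$
$$v_h(s,a)=C'\Big[Bc(s,a)+\sum_{s'}P(s'\mid s,a)D_h(s,s')^2\big(1+L\,\mathbb I\{|D_h(s,s')|\le B\rho^{-18}\}\big)\Big].$$
Since $L\le\rho$, Lemma 5.1 gives, for every policy,
$$\mathbb E^\pi\sum_hv_h\le C_1B(B+J^\pi).\tag{10}$$
The assumption $K\ge\Xi^{30}$ gives $\beta_k\le1$, $\lambda v_h\le1$, $8C_1\lambda B\le1$ and $\Gamma\ge16H^2\Xi$, whether or not the good event holds. We claim that
$$|\xi_h|\le\lambda v_h+\beta_k+\frac\Gamma{N+1}.\tag{11}$$

If $N<G$, then $|\xi_h|\le CB\iota_1/\sqrt{N+1}\le\Xi\sqrt G/(N+1)=\Gamma/(N+1)$.

Let $N\ge G$. The terms of order $1/N$ in (9) contribute at most $CBS\iota_1/N\le\Gamma/(N+1)$. For tuning I, the AM–GM inequality bounds the square-root terms by $\lambda v_h+\iota/(\lambda N)$.

For tuning II, use $|\xi_h|\le\sum_o|\hat p_o-p_o|D_o$. Here $D_o=|D_h(s,o)|\le B$ for a state, and $D_o=1$ for the cost. Write $u=Np_o$, and let $e_o=CD_o\sqrt{p_o\iota/N}$ be the square-root term of $o$.

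- If $u\in[u_-,u_+]$, then $e_o\le C^2\lambda p_oD_o^2+\iota/(\lambda N)$, and $o$ is counted in the weight.
- If $u<u_-$, then $e_o\le CB\sqrt{\iota K}/(\rho^2N)\le\iota/(\lambda LN)$.
- If $u>u_+$ and $o$ is the cost, then $e_o\le Cp_o\sqrt{\iota/K}\le C\lambda Bp_o$.
- If $u>u_+$ and $o$ is a state with $D_o>B\rho^{-18}$, then $e_o=Cp_oD_o\sqrt{\iota/u}\le Cp_oD_o^2\sqrt{\iota/K}/B\le C\lambda p_oD_o^2$.
- If $u>u_+$ and $o$ is a state with $D_o\le B\rho^{-18}$, then $e_o\le C^2\lambda Lp_oD_o^2+\iota/(\lambda LN)$.

Summing over the $S+1$ outcomes proves (11).

**Changing measure.** Let $\hat{\mathbb E}$ denote expectation under $\hat P$. For a Markov policy $\pi$, put
$$U=\mathbb E^\pi\sum_h\frac1{N_k+1},\qquad\hat U=\hat{\mathbb E}^\pi\sum_h\frac1{N_k+1}.$$
By (9), $H\sum_{s'}(\sqrt{\hat P}-\sqrt P)^2\le CHS\iota/(N+1)\le\Xi/(N+1)$. So Lemma C.3 shows that, for a function $F$ of the trajectory with values in $[0,b]$,
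$$\hat{\mathbb E}F\le2\,\mathbb EF+2b\,\Xi\min\{U,\hat U\},\qquad\mathbb EF\le2\,\hat{\mathbb E}F+2b\,\Xi\min\{U,\hat U\}.\tag{12}$$
In particular $\hat U\le\Xi^2U$.

**Optimism.** Let $\mathrm{gap}_h=c+P\cdot J^\star_{h+1}-J^\star_h\in[0,2H]$. By telescoping, the objective that the algorithm minimizes equals
$$J_1^\star(s_1^k)+\hat{\mathbb E}^\pi\sum_h(\mathrm{gap}_h+\xi_h-b_k).$$
For a policy that is optimal at every state and step, all gaps vanish. By (10)–(12), the second term is then at most
$$\lambda\hat{\mathbb E}\sum_hv_h-\Gamma\hat U\le4C_1\lambda B^2+(2H\Xi-\Gamma)\hat U\le4C_1\lambda B^2.$$
The policy $\pi^k$ does at least as well. So by (11) it satisfies
$$\hat{\mathbb E}\sum_h\mathrm{gap}_h\le4C_1\lambda B^2+\hat{\mathbb E}\sum_h(\lambda v_h+2\beta_k)+3\Gamma\hat U.$$
Its regret is $r=\mathbb E\sum_h\mathrm{gap}_h$, and $J^{\pi^k}\le B+r$. Applying (12) to both sums, and then (10), gives
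$$r\le8C_1\lambda B^2+4C_1\lambda B(2B+r)+8\,\mathbb E\sum_h\beta_k+7\Gamma\hat U.$$
Since $4C_1\lambda B\le1/2$ and $\hat U\le\Xi^2U$, this proves (ii). ∎

## C General useful results

**Lemma C.1 (Bernstein's maximal inequality, over dyadic ranges).** *Let $X_1,X_2,\dots$ be i.i.d. in $[0,b]$ with variance $\sigma^2$, and let $\iota=\log(2\log_2(4n_{\max})/\delta)$. With probability at least $1-\delta$, for all $n\le n_{\max}$, the mean of the first $n$ terms is within $2\sigma\sqrt{\iota/n}+b\iota/n$ of $\mathbb EX_1$.*

**Lemma C.2 (multiplicative Chernoff bound for adapted sequences).** *If $Y_1,\dots,Y_K\in[0,b]$ are adapted to a filtration, then with probability at least $1-\delta$,*
$$\sum_k\mathbb E_{k-1}Y_k\le2\sum_kY_k+4b\log(1/\delta).$$

**Lemma C.3.** *Let $\mathsf h^2(s,a)=\sum_{s'}\big(\sqrt{P(s'\mid s,a)}-\sqrt{\hat P(s'\mid s,a)}\big)^2$. For a Markov policy and a function $F$ of the state-action trajectory with values in $[0,b]$,*
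$$\Big(\sqrt{\mathbb EF}-\sqrt{\hat{\mathbb E}F}\Big)^2\le bH\min\Big\{\mathbb E\sum_h\mathsf h^2(s_h,a_h),\ \hat{\mathbb E}\sum_h\mathsf h^2(s_h,a_h)\Big\}.$$

*Proof.* Let $\mathsf Q_h$ be the trajectory law that uses $P$ for the first $h$ transitions and $\hat P$ afterwards. By the triangle inequality in $\ell_2$, the left side is at most $b\|\sqrt{\mathsf Q_H}-\sqrt{\mathsf Q_0}\|_2^2$. Also $\|\sqrt{\mathsf Q_h}-\sqrt{\mathsf Q_{h-1}}\|_2^2=\mathbb E\,\mathsf h^2(s_h,a_h)$. The triangle inequality and Cauchy–Schwarz give the first bound. The second follows by symmetry. ∎

**Lemma C.4 (classical number theory).** *For the Legendre symbol $\chi$ modulo an odd prime $p$,*
$$\sum_x\chi(x)=0,\qquad\sum_x\chi(x)\chi(x+y)=p\,\mathbb I\{p\mid y\}-1.$$
*For every integer $n\ge2$, the interval $(n,2n]$ contains at least $n/(3\log2n)$ primes.*
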